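# An Exact Condition for Hereditary Duality in Linear Complementarity and Oriented Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukuda and Terlaky proved that, if an oriented matroid and its dual both satisfy a weak form of sufficiency, then exactly one of the two associated complementarity problems is solvable. Their hypothesis is inherited by complementary minors and is unchanged by reorienting complementary pairs. We determine the weakest hypothesis of this kind. The alternative holds in all pair reorientations of all complementary minors if and only if no sign-preserving vector and sign-preserving covector have supports meeting in exactly the distinguished element and one complementary pair. Under this condition the nonempty solution set has Euler characteristic one. In particular, row sufficiency alone gives the alternative in every oriented matroid. The proof is not algorithmic. It rests on an index formula which needs no assumption on rank, degeneracy or representability.

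## 1 Introduction

Given a real $n\times n$ matrix $A$ and an $n$-vector $b$, the linear complementarity problem (LCP) asks for $w,z\in R^n$ with

$$w=Az+b,\quad z\ge 0,\quad w\ge 0,\quad z^Tw=0. \tag{1.1}$$

For rational data, deciding solvability is NP-complete [5]. Short certificates of unsolvability can therefore be expected only under additional hypotheses.

Todd [20] carried the problem over to oriented matroids. In that setting Fukuda and Terlaky [12] introduced a dual complementarity problem. They proved that exactly one of the two problems is solvable, provided that both the oriented matroid and its dual satisfy a sign condition modelled on the sufficient matrices of Cottle, Pang and Venkateswaran [7]. Fukuda, Namiki and Tamura [11] gave a form of this theorem for arbitrary matrices, with a certificate of insufficiency as a third outcome; see also [8]. Later work on oriented matroids includes the study of K-matroids and P-matroids [10, 4].

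For matrices, more is known. If $A$ is row sufficient, then every feasible LCP is solvable [7], and every feasible vector of the dual problem is complementary, as Illés, Nagy and Terlaky [14] observed. Together these facts give the alternative for row sufficient matrices. Gowda [13] developed row sufficiency for more general linear systems. The existence proofs in [7, 13] minimize a quadratic function. This method does not transfer to oriented matroids, where even strictly improving pivots for a linear objective may cycle [2, Chapter 10].

This paper has two main results. The first replaces the hypothesis of [12] by a single forbidden configuration, which we call an obstruction. The absence of obstructions is *necessary and sufficient* for the alternative to hold in all pair reorientations of all complementary minors. The resulting class properly contains both the class of [12] and the row sufficient problems, already in the linear case. The second result is an identity, valid for every oriented matroid complementarity problem, which computes the Euler characteristic of the solution set from a weighted count of obstructions. It yields the sufficiency half of the first result, with a stronger conclusion than existence. To our knowledge the characterization is new even for matrices, and the consequence for row sufficiency is new for oriented matroids.

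Several ideas behind the identity are borrowed. The use of the Euler characteristic as a valuation goes back to Hadwiger and Rota; see [17]. Its expression as a sum of local indices follows the pattern of Banchoff's critical point theorem [1] and Kashiwara's index theorem [16]. The signs of our critical pairs are those of the C-stationary points of Scheel and Scholtes [19], whose indices over the reals are studied in [15, 18]. We use none of these results directly. Section 4 derives what is needed from the oriented matroid axioms and the Farkas lemma.

## 2 Exact LCP Duality Theorem

We first state the results for linear subspaces. Index the coordinates of $R^{2n+1}$ by $0,1,\dots,2n$, and call $\{i,n+i\}$, for $1\le i\le n$, a *pair*. The problem (1.1) corresponds to the subspace

$$V(A,b)=\{(x_0,z,w)\mid w=Az+x_0b\}. \tag{2.2}$$

A *solution* of a subspace $V$ is a vector $x\in V$ with $x\ge0$, $x_0=1$ and $x_ix_{n+i}=0$ for all $i$. We say that $V$ has the *duality property* if exactly one of $V$ and $V^\perp$ has a solution.

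A vector $x$ is *sign-preserving* if $x_ix_{n+i}\ge0$ for all $i$, and *strictly sign-preserving* (s.s.p.) if moreover one of these products is positive. It is *strictly sign-reversing* (s.s.r.) if all the products are nonpositive and one is negative. Consider the conditions

(S1) $V$ has no s.s.r. vector with $x_0=0$;

(S2) $V$ has no s.s.p. vector with $x_0\ne0$,

and let (S1\*) and (S2\*) be the same conditions for $V^\perp$. The theorem of Fukuda and Terlaky [12] asserts the duality property under the hypothesis

$$\big[\text{(S1) or (S2)}\big]\quad\text{and}\quad\big[(\text{S1}^*)\text{ or }(\text{S2}^*)\big]. \tag{2.3}$$

Two operations preserve (2.3). One reverses the signs of both coordinates of a pair. The other requires one coordinate of a pair to vanish and then discards that pair. The subspaces obtained from $V$ by any number of these operations, including $V$ itself, are its *signed minors*.

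An *obstruction* of $V$ consists of vectors $x\in V$ and $y\in V^\perp$ such that

$$x\text{ and }y\text{ are sign-preserving, and} \tag{2.4}$$

$$\{j\mid x_jy_j\ne0\}=\{0,k,n+k\}\ \text{ for some }k\in\{1,\dots,n\}. \tag{2.5}$$

**Theorem 2.1 (Exact LCP Duality Theorem):** *Let $V$ be a linear subspace of $R^{2n+1}$. All signed minors of $V$ have the duality property if and only if $V$ has no obstruction. In that case one of $V$ and $V^\perp$ has no solution, and the solution set of the other has Euler characteristic one.*

For a single problem, only obstructions with a nonnegative member matter.

**Theorem 2.2.** *For every linear subspace $V$ of $R^{2n+1}$, at least one of the following statements holds:*

(a) *$V$ has a solution;*

(b) *$V^\perp$ has a solution;*

(c) *$V$ has an obstruction $(x,y)$ with $x\ge0$ or $y\ge0$.*

Up to scaling, each statement prescribes only sign patterns. So for rational $V(A,b)$ the vectors can be taken of polynomial size. As an existence statement this refines the theorem of [11], because the vector $y$ in (c) by itself shows that $A$ is not row sufficient. Here $A$ is *row sufficient* if no vector $(-A^Tu,u)$ is s.s.p.

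Both members of an obstruction are s.s.p. and have a nonzero $0$-th coordinate. Thus (S2) alone, or (S2\*) alone, gives the duality property, and row sufficiency of $A$ implies (S2\*) for every $b$. For example,

$$A=\begin{bmatrix}0&0\\1&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\-1\end{bmatrix}$$

is a row sufficient problem. It violates (2.3), since $V(A,b)$ contains $(0,-2,1,0,-1)$ and $(1,1,1,0,1)$. Its solution set is the union of a segment and a ray, and is not convex.

The theorem also covers subspaces which violate all four conditions. Let $n\ge5$, and define $V=V(A,b)$ by $w_i=z_{i+1}+x_0$, with indices modulo $n$. The vectors of $V^\perp$ are given by

$$y_0=-\textstyle\sum_i u_i,\qquad y_i=-u_{i-1},\qquad y_{n+i}=u_i\qquad(u\in R^n).$$

Suppose $(x,y)$ is an obstruction at the $k$-th pair, scaled so that $x_0=1$. Then $u_k$ and $u_{k-1}$ are nonzero, so (2.5) forces $z_{k+1}=w_{k-1}=0$. This gives $w_k=1$ and $z_k=-1$, contrary to (2.4). Hence there is no obstruction. On the other hand:

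- (S1) fails for $x_0=0$, $z=(1,-1,0,\dots,0)$;
- (S2) fails for $x_0=1$, $z=(1,\dots,1)$;
- (S1\*) fails for $u=(1,1,0,-2,0,\dots,0)$;
- (S2\*) fails for $u=(1,-2,0,\dots,0)$.

For even $n$ we have $\det A=-1$, so $A$ is not even a $P_0$-matrix.

Theorems 2.1 and 2.2 are the representable cases of the two theorems of the next section.

## 3 Oriented Matroids and Obstructions

We use the notation of [12] and refer to [2, 3] for the standard facts recalled here. For signed vectors $X,X'\in\{+,0,-\}^E$, let $\underline X$ be the support of $X$, and let $D(X,X')=\{j\mid X_j=-X'_j\neq0\}$. The composition $X\circ X'$ agrees with $X$ on $\underline X$ and with $X'$ elsewhere. We write $X'\preceq X$ if $X'_j\in\{0,X_j\}$ for all $j$.

An *oriented matroid* $M=(E,\mathcal F)$ is given by a set $\mathcal F$ of signed vectors, its *vectors*, such that

(OM1) $\mathbf 0\in\mathcal F$;

(OM2) $\mathcal F$ is closed under negation;

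(OM3) $\mathcal F$ is closed under composition;

(OM4) for $X,X'\in\mathcal F$ and $f\in D(X,X')$, some $Z\in\mathcal F$ has $Z_f=0$ and agrees with $X\circ X'$ outside $D(X,X')$.

Signed vectors $X$ and $Y$ are *orthogonal* if the products $X_jY_j$ are all zero or include both signs. The signed vectors orthogonal to all of $\mathcal F$ are the *covectors* of $M$. They form the dual oriented matroid $M^*=(E,\mathcal F^*)$. We have $M^{**}=M$, and the ranks of $M$ and $M^*$ add up to $|E|$. The sign patterns of $V$ and of $V^\perp$ form dual oriented matroids.

The vectors of the contraction $M/S$ are the restrictions to $E\backslash S$ of all vectors of $M$. Those of the deletion $M\backslash S$ are the restrictions of the vectors that vanish on $S$. These operations satisfy

$$(M\backslash S)^*=M^*/S,\qquad (M/S)^*=M^*\backslash S. \tag{3.6}$$

Fix an element $g$. A signed vector $X$ is *feasible* if $X\ge0$ and $X_g=+$, and $M$ is *feasible* if it has a feasible vector. The *Farkas lemma* [3], [2, Section 3.4] states that exactly one of $M$ and $M^*$ is feasible.

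Now let $E_{2n}$ be partitioned into $n$ pairs $\{e,\overline e\}$, and let $M=(\hat E_{2n},\mathcal F)$, where $\hat E_{2n}=E_{2n}\cup\{g\}$. A *solution* of $M$, that is, of its oriented matroid complementarity problem (OMCP), is a feasible vector with a zero in every pair. The terms sign-preserving, s.s.p., s.s.r. and duality property, and the four conditions of Section 2, carry over with $g$ in place of $0$. We put

$$\chi(M)=\sum_{k\ge0}(-1)^k\,\#\{\text{chains }X^0\prec X^1\prec\dots\prec X^k\text{ of solutions of }M\}.$$

This is the Euler characteristic of the partially ordered set of solutions. It vanishes if there is no solution. We check in Section 4 that it has its usual meaning in the linear case.

If $S\subseteq E_{2n}$ contains no pair, then $M(S)=M\backslash S/\overline S$ is a *complementary minor* of $M$ [20]. By (3.6),

$$M(S)^*=M^*(\overline S). \tag{3.7}$$

A *signed minor* is obtained from a complementary minor by reorienting some pairs, that is, by reversing all signs on both of their elements. A signed minor of a signed minor is again one, and the signed minors of $M^*$ are the duals of those of $M$.

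An *obstruction* of $M$ is a pair $(X,Y)\in\mathcal F\times\mathcal F^*$, both sign-preserving, with

$$\underline X\cap\underline Y=\{g,e,\overline e\}\quad\text{for some }e\in E_{2n}. \tag{3.8}$$

We call $\{e,\overline e\}$ its *central pair*. Finally, $M$ is *blocked* if it is feasible and there is a pair on both elements of which every feasible vector is positive. A blocked oriented matroid lacks the duality property: it has no solution, and its dual is infeasible.

**Theorem 3.1 (Exact OMCP Duality Theorem):** *For an oriented matroid $M=(\hat E_{2n},\mathcal F)$, the following statements are equivalent:*

(1) *$M$ has no obstruction;*

(2) *$\chi(N)+\chi(N^*)=1$ for every signed minor $N$ of $M$;*

(3) *every signed minor of $M$ has the duality property;*

(4) *no signed minor of $M$ or of $M^*$ is blocked.*

**Theorem 3.2.** *Let $M=(\hat E_{2n},\mathcal F)$ be a feasible oriented matroid having no obstruction $(X,Y)$ with $X$ feasible. Then $\chi(M)=1$. In particular, $M$ has a solution.*

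Theorem 2.2 follows by applying Theorem 3.2 to whichever of $V$ and $V^\perp$ is feasible. The next corollary settles the role of the four conditions in (2.3).

**Corollary 3.3.** *Each of the following hypotheses implies statements (1)–(4):* (S2) *alone;* (S2\*) *alone;* (S1) *and* (S1\*) *together. In particular, (2.3) implies them. Neither* (S1) *alone nor* (S1\*) *alone implies the duality property.*

Call an oriented matroid $M'$ on $E_{2n}$ *row sufficient* if it has no s.s.p. covector. An *extension* of $M'$ is an oriented matroid $M$ on $\hat E_{2n}$ with $M\backslash g=M'$. Corollary 3.2 of [12] gives the duality property for all extensions when $M'$ is row sufficient and also has no s.s.r. vector. The second assumption can be dropped, and the first is then exact.

**Corollary 3.4.** *An oriented matroid $M'$ on $E_{2n}$ is row sufficient if and only if every signed minor of every extension of $M'$ has the duality property. Likewise, a matrix $A$ is row sufficient if and only if, for every $b$, all signed minors of $V(A,b)$ have the duality property.*

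Theorem 3.2 is proved in Section 4. The remaining assertions follow from it and from two lemmas.

**Lemma 3.5.** *If $M$ has no obstruction, then neither $M^*$ nor any signed minor of $M$ has one.*

**Proof.** The definition is symmetric in $X$ and $Y$, and is unaffected by reorienting pairs. Let $(X',Y')$ be an obstruction of $M(S)$. By (3.7), $X'$ extends to a vector $X$ of $M$ vanishing on $S$, and $Y'$ extends to a covector $Y$ vanishing on $\overline S$. On each restored pair both $X$ and $Y$ have a zero, and their supports are disjoint there. So $(X,Y)$ is an obstruction of $M$. ∎

**Lemma 3.6.** *If $M$ has an obstruction, then some signed minor of $M$ or of $M^*$ is blocked.*

**Proof.** Among the signed minors of $M$ and $M^*$ having an obstruction, choose $N$ with the fewest pairs. We first show that, for every obstruction $(X,Y)$ of $N$,

$$\text{each pair is contained in }\underline X\text{ or in }\underline Y. \tag{3.9}$$

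Suppose that both $X$ and $Y$ have a zero in some pair. This pair is not central, so their supports are disjoint on it. We can name its elements $f,\overline f$ so that $X_f=Y_{\overline f}=0$. Indeed, if $X$ has a nonzero entry in the pair, let $\overline f$ be its position, and otherwise let $\overline f$ be a zero of $Y$. The restrictions of $X$ and $Y$ then form an obstruction of $N(\{f\})$, against the choice of $N$. This proves (3.9).

Fix an obstruction $(X,Y)$ of $N$ with central pair $\{e,\overline e\}$. Let $I$ be the union of the other pairs contained in $\underline X$, and $J$ the union of the other pairs contained in $\underline Y$. After negating $X$ or $Y$ and reorienting pairs, we have

$$\begin{array}{c|c|cc|c|c} & g&e&\overline e&I&J\\ \hline X&+&+&+&+\cdots+&0\cdots0\\ Y&+&-&-&0\cdots0&+\cdots+\end{array} \tag{3.10}$$

where the two minus signs are forced by orthogonality.

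Consider $N_0=N\backslash J/I$ on $\{g,e,\overline e\}$. It has the vector $(+,+,+)$ and the covector $(+,-,-)$. Thus $N_0$ and $N_0^*$ both have rank at most two, and one of them has rank exactly two. Replacing $N$ by $N^*$ with the central pair reoriented preserves the form (3.10), with the roles of $X,Y$ and of $I,J$ exchanged. It replaces $N_0$ by a reorientation of $N_0^*$. So we may assume that $N_0$ has rank two.

Then the only nonzero vectors of $N_0$ are $\pm(+,+,+)$. Consequently $(+,-,0)$ and $(+,0,-)$ are covectors of $N_0$. By (3.6) they extend to covectors $Y^1$ and $Y^2$ of $N$ which vanish on $I$.

Let $\mathcal W$ be the set of covectors $W$ of $N$ with $W_g=+$, $W_e\le0$, $W_{\overline e}\le0$ and $W=0$ on $I$. We claim that every member of $\mathcal W$ is nonnegative on $J$. Otherwise choose a counterexample $W$ with the fewest negative entries in $J$. The positions of these entries form the set $D(Y,W)$; let $f$ be one of them. Since $Y\circ W=Y$, axiom (OM4) gives a covector $Z$ with $Z_f=0$ which agrees with $Y$ outside $D(Y,W)$. Now $Z\in\mathcal W$, and $Z$ has fewer negative entries in $J$ than $W$ has. Hence it has none. It follows that $(X,Z)$ is an obstruction with $X_f=Z_f=0$, contrary to (3.9). The claim is proved.

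Both $Y^1$ and $Y^2$ lie in $\mathcal W$. So the only negative entry of $Y^1$ is at $e$, and the only negative entry of $Y^2$ is at $\overline e$. A feasible vector of $N$ is orthogonal to both and has positive product with both at $g$. It must therefore be positive at $e$ and at $\overline e$. Since $X$ is feasible, $N$ is blocked. ∎

**Proof of Theorem 3.1.** Assume (1), and let $N$ be a signed minor. By Lemma 3.5, neither $N$ nor $N^*$ has an obstruction. Exactly one of them is feasible. That one has $\chi=1$ by Theorem 3.2, and the other has $\chi=0$. This gives (2).

If (2) holds, then $N$ or $N^*$ has a solution. They cannot both have one, by the Farkas lemma. This gives (3).

The duality property is self-dual and fails for blocked oriented matroids, so (3) implies (4). Lemma 3.6 shows that (4) implies (1). ∎

**Proof of Corollary 3.3.** An obstruction violates both (S2) and (S2\*). Conditions (S1) and (S1\*) pass to signed minors, by the extension argument of Lemma 3.5. If both hold, every signed minor satisfies (2.3), and so has the duality property by [12, Theorem 3.1]. This is statement (3). Hypothesis (2.3) implies one of the three listed hypotheses.

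Finally, the line spanned by $(1,1,1)$ satisfies (S1) and is blocked. Its orthogonal complement satisfies (S1\*) and also lacks the duality property. ∎

**Proof of Corollary 3.4.** Covectors of an extension restrict to covectors of $M'$. So if $M'$ is row sufficient, every extension satisfies (S2\*), and Corollary 3.3 applies.

Conversely, let $Y'$ be an s.s.p. covector of $M'$, with $Y'_e=Y'_{\overline e}\ne0$. It suffices to find an extension $M$ with a nonnegative vector $X$ of support $\{g,e,\overline e\}$. Indeed, $Y'$ extends to a covector $Y$ of $M$, and orthogonality forces $Y_g\ne0$. Then $(X,Y)$ is an obstruction, and Theorem 3.1 applies. For a matrix, take $b=d-Ad$, where $d$ is the unit vector of the pair in question, and let $X$ be the sign pattern of $(1,d,d)$.

In general, let $M$ be the lexicographic extension of $M'$ by $[e^-,\overline e^{\,-}]$; see [2, Section 7.2]. It has the same rank as $M'$, and each cocircuit $W$ of $M'$ extends to a cocircuit of $M$ with $g$-entry $-(W_e\circ W_{\overline e})$. Neither $e$ nor $\overline e$ is a loop, because $Y'$ is nonzero on both. Choose a basis $B$ of $M'$ containing $e$, and containing $\overline e$ too if $\{e,\overline e\}$ is independent.

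Let $X'$ be the fundamental circuit of $g$ with respect to $B$, with $X'_g=+$. For $i\in B$, let $W^i$ be the cocircuit of $M'$ which is positive at $i$ and zero on the rest of $B$. Orthogonality gives $X'_i=W^i_e\circ W^i_{\overline e}$. If $\overline e\in B$, we can therefore take $X=X'$.

Otherwise $\{e,\overline e\}$ is the support of a circuit $Z$. By orthogonality with $Y'$ we may assume $Z_e=-$ and $Z_{\overline e}=+$. Then $W^i_e=W^i_{\overline e}$ for all $i$, so $X'$ is nonnegative with support $\{g,e\}$. We take $X=X'\circ Z$. ∎

## 4 Weights, Critical Pairs and the Index Formula

In this section we attach integer weights to the vectors of $M$, so that the feasible vectors, if there are any, have total weight one. We then express the total weight of the feasible vectors that are not solutions as a sum over obstructions.

Until Theorem 4.3 the pairs play no role, and $M$ is any oriented matroid on $E\cup\{g\}$. We write $[\,\cdot\,]$ for the truth value, $1$ or $0$, of a statement.

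A *side* is one of the four sets

$$\{0\},\qquad\oplus=\{0,+\},\qquad\ominus=\{0,-\},\qquad\circledast=\{+,0,-\}.$$

A *box* on a subset $U$ of the ground set is a product $C=\prod_{j\in U}C_j$ of sides. We write $X\in C$ if $X_j\in C_j$ for all $j\in U$. The box obtained by replacing $C_j$ with the side $c$ is denoted by $C(j,c)$. The *dual* box $C^*$ is obtained by interchanging the sides $\{0\}$ and $\circledast$, and keeping $\oplus$ and $\ominus$.

For a box $C$ on $E$, the Farkas lemma takes the form

$$[\exists X\in\mathcal F\cap C:\ X_g=+]+[\exists Y\in\mathcal F^*\cap C^*:\ Y_g=+]=1. \tag{4.11}$$

To see this, delete the elements with side $\{0\}$, contract those with side $\circledast$, and reorient those with side $\ominus$.

A *region* of $M$ is the set $G$, possibly empty, of all vectors having prescribed nonzero signs on a prescribed set of elements. Regions are closed under composition. Moreover,

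$$\text{if }G\text{ meets }C(j,\oplus)\text{ and }C(j,\ominus),\text{ then }G\text{ meets }C(j,\{0\}). \tag{4.12}$$

Indeed, take members $X,X'$ of $G$ in the first two boxes. If neither vanishes at $j$, apply (OM4) at $j$. Outside $D(X,X')$, each entry of the resulting vector is the corresponding entry of $X$ or of $X'$. An element of $D(X,X')$ has no prescribed sign, and unless it is $j$, the box does not restrict it. So the resulting vector lies in $G\cap C(j,\{0\})$.

The *weight function* $\mu_G$ of a region $G$ is defined recursively by

$$\sum_{Z\in G,\ Z\preceq X}\mu_G(Z)=1\qquad(X\in G). \tag{4.13}$$

**Lemma 4.1.** *For every region $G$ and every box $C$,*

$$\sum_{X\in G\cap C}\mu_G(X)=[G\cap C\ne\emptyset].$$

**Proof.** Extend $C$ to the whole ground set by sides $\circledast$, and use induction on the number of such sides. Suppose there is none and $G\cap C\ne\emptyset$. No two members of $C$ have opposite signs anywhere. Hence the composition $X$ of all members of $G\cap C$ satisfies $G\cap C=\{Z\in G\mid Z\preceq X\}$, and (4.13) applies.

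If $C_j=\circledast$, then

$$[X\in C]=[X\in C(j,\oplus)]+[X\in C(j,\ominus)]-[X\in C(j,\{0\})].$$

By (4.12), the same relation holds among the truth values of "$G$ meets the box" for these four boxes. The induction hypothesis finishes the proof. ∎

From now on $\mu$ denotes the weight function of $\{X\in\mathcal F\mid X_g=+\}$, and $\mu^*$ that of $\{Y\in\mathcal F^*\mid Y_g=+\}$.

The sum of $(-1)^k$ over the chains $X^0\prec\dots\prec X^k=X$ in the first region satisfies (4.13), so it equals $\mu(X)$. When $E=E_{2n}$, every member of this region below a solution is a solution. Hence

$$\chi(M)=\sum_{X\text{ a solution of }M}\mu(X). \tag{4.14}$$

The solutions are the members of the region lying in one of $2^n$ boxes. By Lemma 4.1 and inclusion–exclusion, $\chi(M)$ is the Euler characteristic of the nerve of this covering. In the linear case the covering consists of convex polyhedra, so by the nerve theorem $\chi(M)$ is the ordinary Euler characteristic of the solution set.

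We come to the main lemma. For a nonempty set $B\subseteq E$, put

$$G_B=\{X\in\mathcal F\mid X_g=+,\ X_j=+\text{ for all }j\in B\},$$

$$H_B=\{Y\in\mathcal F^*\mid Y_g=+,\ Y_j=-\text{ for all }j\in B\}.$$

Let $\nu_B$ be the weight function of the region $H_B$ of $M^*$. On $G_B$ we continue to use the weights $\mu$ defined above. For a side $c$ and signs $\alpha,\beta$, let

$$\kappa_c(\alpha,\beta)=[\alpha\in c,\ \beta\in c^*,\ \alpha\beta=0].$$

We write $\kappa_0$ for $\kappa_{\{0\}}$. Thus $\kappa_0(\alpha,\beta)=[\alpha=0]$ and $\kappa_\circledast(\alpha,\beta)=[\beta=0]$. Inspection of the nine cases gives

$$\kappa_\oplus+\kappa_\ominus=\kappa_0+\kappa_\circledast. \tag{4.15}$$

**Lemma 4.2.** *For every nonempty $B\subseteq E$ and every box $C$ on $E\backslash B$,*

$$\sum_{X\in G_B\cap C}\mu(X)=\sum_{X\in G_B}\ \sum_{Y\in H_B}\mu(X)\,\nu_B(Y)\prod_{j\in E\backslash B}\kappa_{C_j}(X_j,Y_j). \tag{4.16}$$

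**Proof.** Let $T$ be the set of elements whose side in $C$ is $\oplus$ or $\ominus$. We settle two cases directly, and then reduce the general case to them.

*Case 1. $H_B$ does not meet $C^*$.* The right side of (4.16) is zero. For $S\subseteq B$, define

$$\varphi(S)=[\exists X\in\mathcal F\cap C:\ X_g=+,\ X=0\text{ on }S,\ X\ge0\text{ on }B\backslash S],$$

$$\psi(S)=[\exists Y\in\mathcal F^*\cap C^*:\ Y_g=+,\ Y\ge0\text{ on }B\backslash S].$$

Expand $\prod_{j\in B}[X_j=+]=\prod_{j\in B}([X_j\ge0]-[X_j=0])$ and apply Lemma 4.1. This shows that the left side of (4.16) is $\sum_S(-1)^{|S|}\varphi(S)$. By (4.11) we have $\varphi(S)=1-\psi(S)$, and $\sum_S(-1)^{|S|}=0$ because $B\neq\emptyset$. Using Lemma 4.1 in $M^*$, we find that the left side equals

$$-\sum_{S\subseteq B}(-1)^{|S|}\psi(S)=-\sum_{Y\in\mathcal F^*\cap C^*,\ Y_g=+}\mu^*(Y)\prod_{j\in B}\big([Y_j\ge0]-1\big).$$

The product vanishes unless $Y\in H_B$. Hence the left side is zero as well.

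*Case 2. Some $Y^0\in H_B\cap C^*$ vanishes on $T$.* A vector $X\notin C$ contributes to neither side. Fix $X\in G_B\cap C$. The product in (4.16) is then $[Y\in C']$, where $C'$ is obtained from $C^*$ by putting the side $\{0\}$ at every $j\in E\backslash B$ with $X_j\ne0$. For such $j$, either $j\in T$ or $C_j^*=\{0\}$, so $Y^0_j=0$. Thus $Y^0\in H_B\cap C'$. By Lemma 4.1 the sum over $Y$ equals $\mu(X)$, and (4.16) follows.

*The general case.* Let $\Delta(C)$ be the left side of (4.16) minus the right side. We use induction on $|T|$. If $T=\emptyset$, one of the two cases applies. Otherwise, let $\mathcal C$ be the family of the $2^{|T|}$ boxes which agree with $C$ outside $T$ and have sides $\oplus$ or $\ominus$ on $T$. For $K\in\mathcal C$ and $j\in T$, the identity (4.15) and the corresponding identity for $[X\in K]$ give

$$\Delta(K(j,\oplus))+\Delta(K(j,\ominus))=\Delta(K(j,\{0\}))+\Delta(K(j,\circledast)).$$

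The right side is zero by induction. So $|\Delta|$ is constant on $\mathcal C$.

If $H_B$ misses $K^*$ for some $K\in\mathcal C$, this constant is zero by Case 1. Otherwise $H_B$ meets all these dual boxes. Apply (4.12) to the elements of $T$ one after another, each time for all choices of $\oplus$ or $\ominus$ on the elements not yet treated. This produces a member of $H_B\cap C^*$ vanishing on $T$, and Case 2 applies. ∎

We return to the complementarity problem, and list the pairs of $E_{2n}$ in any order as $P_1,\dots,P_n$. A *critical pair of level $k$* is a pair $(X,Y)\in G_{P_k}\times H_{P_k}$ such that

(C1) $X\ge0$, and $X_jY_j=0$ for all $j\in E_{2n}\backslash P_k$;

(C2) $Y\ge0$ on $P_i$ for every $i>k$;

(C3) for every $i<k$, the vector $X$ has a zero in $P_i$, and if $X$ vanishes on both elements of $P_i$, then $Y$ is nonnegative on both or negative on both.

Every critical pair is an obstruction with $X$ feasible. Indeed, if $i<k$ and $X$ has a nonzero entry in $P_i$, then $Y$ has a zero there by (C1). On all other pairs the definition directly prevents $Y$ from having opposite signs.

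The *index* of a critical pair of level $k$ is

$$\operatorname{ind}(X,Y)=(-1)^m\mu(X)\,\nu_{P_k}(Y),$$

where $m$ is the number of $i<k$ for which $Y$ is negative on both elements of $P_i$.

**Theorem 4.3 (Index Formula):** *For every oriented matroid $M=(\hat E_{2n},\mathcal F)$ and every order of the pairs,*

$$\chi(M)+\sum_{(X,Y)\text{ critical}}\operatorname{ind}(X,Y)=[M\text{ is feasible}]. \tag{4.17}$$

**Proof.** By Lemma 4.1, the right side is the total weight of the feasible vectors. The solutions contribute $\chi(M)$, by (4.14). For every other feasible vector there is a least $k$ such that it is positive on both elements of $P_k$. Let $s_k$ be the total weight of the vectors with a given $k$. We show that $s_k$ is the sum of the indices of level $k$.

We have $s_k=\sum_{X\in G_{P_k}}\mu(X)\prod_{i\ne k}a_i(X)$, where, for $P_i=\{e,\overline e\}$,

$$a_i(X)=\begin{cases}[X_e\ge0][X_{\overline e}\ge0]&(i>k),\\[2pt] [X_e\ge0][X_{\overline e}=0]+[X_e=0][X_{\overline e}\ge0]-[X_e=0][X_{\overline e}=0]&(i<k).\end{cases}$$

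Multiplying out expresses $\prod_{i\neq k} a_i$ as a signed sum of indicator functions of boxes on $E_{2n}\backslash P_k$. Apply Lemma 4.2 with $B=P_k$ to each box, and collect the terms into a product again. We obtain

$$s_k=\sum_{X\in G_{P_k}}\ \sum_{Y\in H_{P_k}}\mu(X)\,\nu_{P_k}(Y)\prod_{i\ne k}b_i(X,Y). \tag{4.18}$$

Here, with the abbreviation $\kappa^j_c=\kappa_c(X_j,Y_j)$,

$$b_i=\kappa_\oplus^e\kappa_\oplus^{\overline e}\quad(i>k),\qquad b_i=\kappa_\oplus^e\kappa_0^{\overline e}+\kappa_0^e\kappa_\oplus^{\overline e}-\kappa_0^e\kappa_0^{\overline e}\quad(i<k).$$

For $i>k$, the factor $b_i$ is $1$ if $X$ and $Y$ are nonnegative with disjoint supports on $P_i$, and is $0$ otherwise. For $i<k$ its values are

$$\begin{array}{c|c|c|c|c}(X_e,X_{\overline e})&(+,0)&(0,+)&(0,0)&\text{otherwise}\\ \hline b_i&[Y_e=0]&[Y_{\overline e}=0]&[Y_e\ge0]+[Y_{\overline e}\ge0]-1&0\end{array}$$

The value under $(0,0)$ is $1$ if both entries of $Y$ are nonnegative, $-1$ if both are negative, and $0$ otherwise. Thus the product in (4.18) equals $(-1)^m$ on the critical pairs of level $k$ and vanishes elsewhere. ∎

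**Proof of Theorem 3.2.** The hypothesis excludes all critical pairs, so (4.17) reads $\chi(M)=1$. ∎

## 5 Concluding Remarks

Lemma 4.2 allows sets $B$ of any size. The existence theorem therefore extends to blocks in place of pairs, as in the generalized complementarity problem of Cottle and Dantzig [6].

**Theorem 5.1 (Block Form):** *Let $E$ be partitioned into nonempty blocks $B_1,\dots,B_n$, and let $M$ be a feasible oriented matroid on $E\cup\{g\}$. Then at least one of the following statements holds:*

(a) *some feasible vector has a zero in every block;*

(b) *there are a feasible vector $X$, a covector $Y$ which is nonnegative or nonpositive on each block, and an index $k$, such that $\underline X\cap\underline Y=B_k\cup\{g\}$.*

**Proof.** Let $s_k$ be the total weight of the feasible vectors whose first block without a zero is $B_k$. We argue as for Theorem 4.3. For $i>k$ take $a_i=\prod_{j\in B_i}[X_j\ge0]$, which gives $b_i=\prod_{j\in B_i}\kappa^j_\oplus$. For $i<k$ take

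$$a_i=\prod_{j\in B_i}[X_j\ge0]-\prod_{j\in B_i}\big([X_j\ge0]-[X_j=0]\big),$$

which gives

$$b_i=\prod_{j\in B_i}\kappa^j_\oplus-\prod_{j\in B_i}(\kappa^j_\oplus-\kappa^j_0).$$

Lemma 4.2 yields (4.18) with $B_k$ in place of $P_k$. The function $\kappa_\oplus-\kappa_0$ is nonzero only at $(+,0)$ and $(0,-)$. Hence every nonzero term of (4.18) satisfies (b). If (b) fails, all $s_k$ vanish. The vectors described in (a) then have total weight one, so at least one exists. ∎

The condition of Theorem 3.1 cannot be tested on minors of bounded size. For every $n\ge1$, the line spanned by $(1,\dots,1)\in R^{2n+1}$ is blocked. Each of its proper complementary minors has only the zero vector, and hence no obstruction.

Theorem 3.1 is best possible among hypotheses inherited by signed minors. It does not characterize the duality property of a single problem, which may hold in the presence of obstructions. Nor does it subsume existence theorems whose hypotheses depend on the orientation, such as that of Eaves [9]. Formula (4.17) remains valid in all these situations.

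Two questions are left open. Our proof gives no pivot rule, and we do not know whether a method as simple as the criss-cross method of [12] solves every problem without obstructions. We also do not know whether, in an oriented matroid without obstructions, a nonempty partially ordered set of solutions must be contractible.
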